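# THE MINIMAX RISK FOR A BOUNDED MEAN UNDER A VARIANCE BOUND CHANGES AT THREE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* 62C20, 62F10, 62G35.
*Key words and phrases.* Minimax, bounded mean, second order risk, median of means.

**1. Introduction.** Let $Y_i=\vartheta+X_i$, $i=1,\dots,n$, where $|\vartheta|\le s$ and the errors are independent and identically distributed with mean 0 and variance at most 1. The loss is squared error, and we put $\tau=s\sqrt n$. For standard normal errors, $n$ times the minimax risk is $1-\pi^2/\tau^2+o(\tau^{-2})$ as $\tau\to\infty$ [Bickel (1981), Levit (1980)]. Melkman and Ritov (1987) extended this expansion, for one observation, to families of error laws with a uniformly bounded moment of order $2+\gamma$ (and a fourth moment condition for the lower bound). They also showed that the expansion fails when only the mean and variance of the error are specified. A linear estimator is then exactly minimax, and $\pi^2$ drops to 1. For samples they suggested a reduction to one statistic, such as the sample mean. We ask whether that failure is due to the lack of moments or to the lack of observations.

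The answer is that it occurs for $n=1$ and $n=2$, and for no other sample size. Let $R_{n,s}$ be the minimax risk over all error laws with mean 0 and variance at most 1. We prove that
$$nR_{n,s}=\frac{\tau^2}{1+\tau^2}\qquad(n\le2),$$
while, with an absolute constant $L$,
$$1-\frac{\pi^2}{\tau^2}+\frac1{400\tau^3}\le nR_{n,s}\le1-\frac{\pi^2}{(\tau+L)^2}\qquad(n\ge3,\ \tau\ge1).$$
Thus three observations restore Bickel's constant without any moment beyond the second. The remainder has exact order $\tau^{-3}$, uniformly in $n\ge3$. The result covers a fixed sample with a growing interval as well as a fixed interval with a growing sample.

The reduction to the sample mean loses this gain: for every $n$, functions of the sample mean achieve only the constant 1. Our estimator instead expands Bickel's rule about the median of three block means and evaluates the expansion at the sample mean. We also show that symmetry of the errors restores $\pi^2$ for every $n\ge1$, and we find $R_{n,s}$ exactly for every $n$ when $\tau^2\le\frac12$.

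Several ingredients are classical. The median of block means goes back to Nemirovsky and Yudin (1983), and Sen (1959) showed that sample quantiles have more moments than the observations. Lee and Valiant (2022) also correct a preliminary median of means. Their aim, like that of Catoni (2012) and van Parys and Zwart (2026), is to minimize deviation probabilities for an unrestricted mean. The last paper uses a least favorable pair of two-point laws, as we do for $n\le2$. The reduction of a nonparametric minimax problem to a binomial one is due to Hodges and Lehmann (1950). Sudijono, Dobriban and Tchetgen Tchetgen (2026) obtain a second order minimax expansion in another distribution-free problem, where the outcomes are bounded. We know of no earlier determination of the second order term for $n\ge2$ under a variance bound alone.

**2. Main results.** Let $\mathbf K$ be the family of all distributions on the line with mean 0 and variance $v\le1$. For an estimator $\delta=\delta(Y_1,\dots,Y_n)$ put
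$$R_{n,s}(\delta)=\sup\{E_{\vartheta,K}(\delta-\vartheta)^2:\ |\vartheta|\le s,\ K\in\mathbf K\},\qquad R_{n,s}=\inf_\delta R_{n,s}(\delta).$$
Our lower bounds use only laws of variance 1, so the results also hold when the variance is known to equal 1. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

We begin with linear estimators. Call $\delta$ *multiaffine* if it is affine in each observation separately. Such a $\delta$ can be written as $\sum_{\Gamma\subset\{1,\dots,n\}}d_\Gamma(\vartheta)\prod_{i\in\Gamma}X_i$. The products are orthogonal [Hoeffding (1948)], so
$$E_{\vartheta,K}(\delta-\vartheta)^2=(d_\varnothing(\vartheta)-\vartheta)^2+\sum_{\Gamma\ne\varnothing}d_\Gamma(\vartheta)^2v^{|\Gamma|}.\tag1$$
This risk depends on $K$ only through $v$, and is nondecreasing in $v$.

PROPOSITION 1. *The best linear estimator is $\beta\bar Y$, $\beta=\tau^2/(1+\tau^2)$, and its maximum risk is $\beta/n$. For each $s>0$, it is minimax among all estimators if and only if $n\le2$.*

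PROOF. The maximum risk of $a_0+\sum a_iY_i$ is $(|a_0|+s|\sum a_i-1|)^2+\sum a_i^2$. Minimizing gives the first assertion.

Let $b=(1+s^2)^{1/2}$, and let $P_\pm$ be the law on $\{-b,b\}$ with mean $\pm s$. Both have variance 1. Give them prior probability $\frac12$ each. For $n=1$ the posterior mean is $s^2y_1/(1+s^2)$. For $n=2$ it is 0 if $y_1\ne y_2$, and $2s^2y_1/(1+2s^2)$ if $y_1=y_2$. In both cases it equals $\beta\bar y$, whose risk under $P_\pm$ is $\beta/n$. Hence $\beta\bar Y$ is minimax. (The case $n=1$ is Proposition 6 of Melkman and Ritov.)

For $n\ge3$ consider $\beta\bar Y-u(Y_1Y_2Y_3-s^2\bar Y)$. By (1) its risk is largest at $v=1$, where it equals
$$\frac{\beta^2}n+(1-\beta)^2\vartheta^2-2u\Big[(1-\beta)\vartheta^2(s^2-\vartheta^2)+\frac\beta n(3\vartheta^2-s^2)\Big]+O(u^2),$$
uniformly in $|\vartheta|\le s$. For $u=0$ the maximum is attained only at $\vartheta=\pm s$, and there the bracket is positive. A small $u>0$ therefore lowers the maximum. □

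We now construct an estimator for $n\ge3$. Divide the sample into three blocks whose sizes $nw_1,nw_2,nw_3$ differ by at most one, so that $\frac15\le w_i\le\frac12$. Let $B_i$ be $\sqrt n$ times the mean of block $i$, and let
$$S=\sum w_iB_i=\sqrt n\,\bar Y.$$
Let $M$ be the point of $[-\tau,\tau]$ nearest to the median of $B_1,B_2,B_3$, and let $H$ be the second largest of the numbers $|B_i-M|$. Put
$$Q(y)=\sum_{i<j}\gamma_{ij}(B_i-y)(B_j-y),\qquad\gamma_{ij}=1-2w_k,\quad\{i,j,k\}=\{1,2,3\}.$$
The $\gamma_{ij}$ are nonnegative and sum to 1, and $Q'(y)=-2(S-y)$.

Given $\kappa,L>0$, put $\ell=\tau+L$ and $\lambda=\pi^2/\ell^2$. On $I=[-\ell+L/4,\ \ell-L/4]$ define
$$g(y)=\frac\pi\ell\tan\frac{\pi y}{2\ell},\qquad p=g',\qquad f=g+\kappa g''.$$
Here $g$ is Bickel's shrinkage function for the interval $(-\ell,\ell)$. Finally let
$$J=p(M)(S-M)\min\{1,\ p(M)(S-M)^2\},$$
$$F=f(M)+f'(M)(S-M)+\tfrac12f''(M)Q(M)\,1\{p(M)H^2\le1\}+J,$$
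and $\delta_{n,s}=(S-F)/\sqrt n$.

THEOREM 2. *There are absolute constants $\kappa$ and $L$ such that, for all $n\ge3$ and $s>0$,*
$$nR_{n,s}(\delta_{n,s})\le1-\frac{\pi^2}{(\tau+L)^2}.$$
*Moreover, for all $n\ge3$ and $\tau\ge1$,*
$$\frac1{400\tau^3}\le nR_{n,s}-\Big(1-\frac{\pi^2}{\tau^2}\Big)\le\frac{2\pi^2L}{\tau^3}.$$

REMARK. A tangent approximation, as in the first two terms of $F$, is enough for the constant $\pi^2$; see (7) below. The other two terms serve to obtain the sharp remainder. The quadratic term cancels the effect of skewness, and $J$ reduces the weight of an isolated outlying block. The constants produced by the proof are very large, and we do not determine the coefficient of $\tau^{-3}$.

PROOF. The argument rests on three lemmas, which are proved in the Appendix. Put $\varepsilon=8\pi^2/L^2$, and assume throughout that
$$\varepsilon\le10^{-5},\qquad\kappa\varepsilon\le\tfrac13.\tag2$$
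The constants $C$ and $c$ will not depend on $\kappa$ or $L$. Fix $\vartheta$ and $K$, and write
$$t=\sqrt n\,\vartheta,\qquad a=p(t),\qquad r=\tfrac14a^{-1/2}.$$

LEMMA 3. *Under* (2), *the following hold.*

(i) *On $I$ we have $p\le\varepsilon$, $p\le f'\le2p$, $f'''\ge p^2$, and $|f^{(j)}|\le Cp^{(j+1)/2}$ for $0\le j\le3$.*

(ii) *On $I$ we have $2f'-f^2\ge\lambda+\kappa p^2$.*

(iii) *The interval $[t-r,t+r]$ lies in $I$, and on it $a/2\le p\le2a$.*

The variables $\xi_i=B_i-t$ are independent, with mean 0 and variance $v/w_i\le5$. Let $\zeta$ and $\eta$ be the largest and the second largest of the $|\xi_i|$, and put $W=S-t$. Then $EW=0$, $EW^2=v$ and $|W|\le\zeta$. Two of the $B_i$ lie within $\eta$ of $t$. So does their median, and projecting onto $[-\tau,\tau]$ does not increase the distance. Hence
$$|M-t|\le\eta,\qquad E\zeta^2\le15,\qquad E\zeta^2\eta^2\le\sum_{i<j}E\xi_i^2\,E\xi_j^2\le75.\tag3$$
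The last inequality is a bound of fourth order obtained from second moments. It takes the place of a higher moment assumption, and we need three blocks so that $M-t$ is controlled by $\eta$.

Consider
$$T(y)=f(y)+f'(y)(S-y)+\tfrac12f''(y)Q(y).$$
Since $Q'(y)=-2(S-y)$, the derivative telescopes:
$$T'(y)=\tfrac12f'''(y)Q(y).\tag4$$
We compare $F$ with the unobservable $T(t)$. By independence $EQ(t)=EWQ(t)=0$, and $|Q(t)|\le\zeta\eta$. Therefore, by (3) and Lemma 3,
$$\begin{aligned}E(W-T(t))^2&=v(1-f'(t))^2+f(t)^2+\tfrac14f''(t)^2EQ(t)^2\\&\le1-\lambda-\kappa a^2+Ca^2.\end{aligned}\tag5$$

LEMMA 4. *Let $\Lambda=\sum_iE[\xi_i^2;\,|\xi_i|>r]$. Under* (2),
$$E(W-F)^2\le E(W-T(t))^2+Ca^2+(C\varepsilon-c)\,a\Lambda.$$

Since $\sqrt n(\delta_{n,s}-\vartheta)=W-F$, we obtain absolute constants $C_0,c_0>0$ with
$$nE(\delta_{n,s}-\vartheta)^2\le1-\lambda+(C_0-\kappa)a^2+(C_0\varepsilon-c_0)a\Lambda.$$
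Take $\kappa=C_0$, and then take $L$ so large that (2) holds and $C_0\varepsilon\le c_0$. This proves the first assertion. The upper bound in the second follows from $(\tau+L)^{-2}\ge\tau^{-2}-2L\tau^{-3}$.

For the lower bound it suffices to consider normal errors, for which $S\sim N(t,1)$ is sufficient, and to use Bickel's prior.

LEMMA 5. *Let $\tau\ge1$, let $t$ have density $\tau^{-1}\cos^2(\pi t/2\tau)$ on $[-\tau,\tau]$, and let $S\sim N(t,1)$ given $t$. The Bayes risk for estimating $t$ is at least $1-\pi^2/\tau^2+1/(400\tau^3)$.*

This completes the proof of the theorem. □

The least favorable priors change at the same sample size. For $n\le2$ the prior used in Proposition 1 is least favorable, and it puts $\vartheta$ at the endpoints. For $n\ge3$ we recover the limit found by Bickel for normal errors, although the prior may now make the error law depend on $\vartheta$.

PROPOSITION 6. *Let $n_k\ge3$ and $\tau_k=s_k\sqrt{n_k}\to\infty$. Let $\Pi_k$ be priors for $(\vartheta,K)\in[-s_k,s_k]\times\mathbf K$ whose Bayes risks $\rho_k$ satisfy $\tau_k^2(1-n_k\rho_k)\to\pi^2$. Then the law of $\vartheta/s_k$ under $\Pi_k$ converges weakly to the law with density $\cos^2(\pi u/2)$ on $[-1,1]$.*

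PROOF. Fix $\psi\in C^2[-1,1]$ and let $\tau\ge1$. Put $f_\psi(y)=\tau^{-1}\psi(y/\tau)$ and $T_\psi(y)=f_\psi(y)+f_\psi'(y)(S-y)$. Then $T_\psi'(y)=f_\psi''(y)(S-y)$, so
$$|T_\psi(M)-T_\psi(t)|\le2\tau^{-3}\|\psi''\|_\infty\,\zeta\eta.\tag6$$
Also $E(W-T_\psi(t))^2=v(1-f_\psi'(t))^2+f_\psi(t)^2$. By (3) and (6), the estimator $\delta_\psi=(S-T_\psi(M))/\sqrt n$ satisfies
$$nE_{\vartheta,K}(\delta_\psi-\vartheta)^2\le1-\tau^{-2}(2\psi'-\psi^2)(\vartheta/s)+C_\psi\tau^{-3},\tag7$$
where $C_\psi$ depends only on $\psi$.

Integrate (7) against $\Pi_k$. Any subsequential weak limit $G$ of the laws of $\vartheta/s_k$ must satisfy $\int(2\psi'-\psi^2)\,dG\le\pi^2$. Applying this to all multiples of $\psi$ gives
$$\Big(\int\psi'\,dG\Big)^2\le\pi^2\int\psi^2\,dG,$$
and by approximation this holds for all $C^1$ functions $\psi$. Thus $G$ has an absolutely continuous density with Fisher information at most $\pi^2$ [Huber (1981), Section 4.4]. Among laws on $[-1,1]$ the least Fisher information is $\pi^2$, and it is attained only by the stated density [Huber (1974)]. □

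We end the section with three results on the hypotheses of Theorem 2. The first shows that a large sample is of no help once it has been averaged.

PROPOSITION 7. *For all $n\ge1$ and $\tau\ge2$, every estimator $\delta$ that is a function of $\bar Y$ satisfies*
$$nR_{n,s}(\delta)\ge1-\tau^{-2}-C\tau^{-4}.$$

By Proposition 1 the linear estimator attains this bound up to $O(\tau^{-4})$. The laws used in the proofs of Propositions 1 and 7 are very skewed when $\tau$ is large. This is unavoidable, as the next result shows.

THEOREM 8. *Restrict the errors to the symmetric laws in $\mathbf K$. Extend $f$ to a $C^1$ function on the line that is affine on each side of $I$. For suitable absolute constants $\kappa$ and $L$, and all $n\ge1$ and $s>0$, the estimator $(S-f(S))/\sqrt n$ has maximum risk at most*
$$\frac1n\Big(1-\frac{\pi^2}{(\tau+L)^2}\Big).$$

Lemma 5 applies to this family too. So even with one observation, Bickel's expansion holds for a family in which no moment above the second is bounded.

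Finally, Theorem 2 is informative only for large $\tau$. For small $\tau$ the problem has an exact solution for every $n$. It is an analogue of the two-point solutions of Casella and Strawderman (1981) for the normal model and of Marchand and MacGibbon (2000) for the binomial model.

PROPOSITION 9. *Suppose $ns^2\le\frac12$, and define $b=(1+s^2)^{1/2}$ and $\alpha$ by $\sinh\alpha=s$. Then*
$$\delta^*(y)=s\sum_{e\in\{-1,1\}^n}\tanh\Big(\alpha\sum_ie_i\Big)\prod_{i=1}^n\frac{1+e_iy_i/b}2$$
*is minimax, and*
$$R_{n,s}=\frac{s^2}{(2b)^n}\sum_{k=0}^n\binom nk\frac1{\cosh((n-2k)\alpha)}.$$

The last three results are proved in the Appendix.

## APPENDIX

PROOF OF LEMMA 3. We have
$$2p=\lambda+g^2,\qquad p'=gp,\qquad p''=p^2+g^2p\in[p^2,3p^2].$$
On $I$, $\cos(\pi y/2\ell)\ge\sin(\pi L/8\ell)\ge L/(4\ell)$, and so $p\le\varepsilon$. Since $f'=p+\kappa p''$, (2) gives $p\le f'\le2p$. The function $p$ is even with nonnegative Taylor coefficients, so $f'''=p''+\kappa p^{(4)}\ge p^2$.

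Give $g$ weight 1 and $p$ weight 2. By induction, $g^{(j)}$ is a polynomial in $g$ and $p$ with absolute coefficients, homogeneous of weight $j+1$. As $g^2\le2p$, we get $|g^{(j)}|\le Cp^{(j+1)/2}$ for $j\le5$. Together with $\kappa p\le\frac13$ this proves (i).

For (ii), compute
$$2f'-f^2=\lambda+2\kappa(p''-gp')-\kappa^2p'^2=\lambda+2\kappa p^2-\kappa^2g^2p^2\ge\lambda+2\kappa p^2(1-\kappa p).$$

For (iii), note that $p(y)^{-1/2}=(\sqrt2\,\ell/\pi)\cos(\pi y/2\ell)$ has Lipschitz constant $2^{-1/2}$ and vanishes at $\pm\ell$. Hence $r\le(\ell-|t|)/4$. As $\ell-|t|\ge L$, this gives the inclusion. On $[t-r,t+r]$ the function $p^{-1/2}$ differs from $a^{-1/2}$ by at most $0.18\,a^{-1/2}$, which gives the bounds on $p$. □

PROOF OF LEMMA 4. For $y$ between $t$ and $M$, (3) gives $|B_i-y|\le|\xi_i|+\eta$. Consequently
$$|S-M|\le2\zeta,\qquad H\le2\eta,\qquad|Q(M)|\le2\zeta H,\qquad|Q(y)|\le4\zeta\eta.\tag{A.1}$$
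Let $D=(W-F)^2-(W-T(t))^2$. We bound its expectation separately on $A=\{\eta\le r\}$ and on $A^c$.

*The event $A^c$.* By Lemma 3(i) and (A.1), the quadratic term of $F$ is at most $Cp(M)\zeta$ in absolute value, because of its indicator. Hence $|F|\le C(\varepsilon^{1/2}+\varepsilon\zeta)$. On $A^c$ we have $\zeta\ge\eta>r\ge\frac14\varepsilon^{-1/2}$, so
$$|F|\le C\varepsilon\zeta,\qquad|T(t)|\le C(a^{1/2}+a\zeta+a^{3/2}\zeta\eta)\le Ca^2\zeta\eta^2.$$
It follows that on $A^c$
$$D\le2|WF|+F^2+2|WT(t)|\le C\varepsilon\zeta^2+Ca^2\zeta^2\eta^2.$$
On this event two of the $|\xi_i|$ exceed $r$. By independence and Chebyshev's inequality,
$$E[\zeta^2;A^c]\le\sum_{i\ne j}E[\xi_i^2;\,|\xi_i|>r]\,P(|\xi_j|>r)\le160\,a\Lambda.$$
Therefore
$$E[D;A^c]\le C\varepsilon a\Lambda+Ca^2.\tag{A.2}$$

*The event $A$.* Here $a/2\le p\le2a$ between $t$ and $M$. In particular $p(M)H^2\le8ar^2=\frac12$, so $F=T(M)+J$. Put $\Delta=F-T(t)$. By (4), (A.1) and the inequality $\min(1,u^2)\le|u|$,
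$$|T(M)-T(t)|\le Ca^2\zeta\eta^2,\qquad|J|\le C\min(a\zeta,\ a^{3/2}\zeta^2).$$
Since $a^{1/2}\eta\le\frac14$, these imply $|\Delta|\le C\min(a\zeta,\ a^{3/2}\zeta^2)$. Now
$$\begin{aligned}D&=-2W\Delta+2T(t)\Delta+\Delta^2\\&\le-2WJ+2|W|\,|T(M)-T(t)|+2|f(t)\Delta|+(T(t)-f(t))^2+2\Delta^2\\&\le-2WJ+Ca^2(\zeta^2\eta^2+\zeta^2).\end{aligned}$$
In the last step we used $|T(t)-f(t)|\le C(a\zeta+a^{3/2}\zeta\eta)$. By (3),
$$E[D;A]\le-2E[WJ;A]+Ca^2.\tag{A.3}$$

*The gain from $J$.* Put $x=S-M$, so that $W=x+(M-t)$ and $J$ has the sign of $x$. If $|x|\ge|M-t|$, then $WJ\ge0$. Otherwise $|x|\le\eta$ and $|W|\le2\eta$, and on $A$ we have $|J|\le p(M)^2|x|^3\le4a^2\eta^3$. Thus $WJ\ge-8a^2\zeta^2\eta^2$ throughout $A$.

Consider the disjoint events
$$A_i=\{|\xi_i|>r,\ |\xi_j|\le r/20\text{ for both }j\ne i\}\subset A.$$
On $A_i$ we have $|W-w_i\xi_i|\le r/20$ and $|M-t|\le r/20$. Since $w_i\ge\frac15$, both $W$ and $x$ have the sign of $\xi_i$ and modulus at least $|\xi_i|/10$. Hence $p(M)x^2\ge ar^2/200=1/3200$, and $WJ\ge ca\xi_i^2$ on $A_i$. By Chebyshev's inequality and (2),
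$$P(|\xi_j|>r/20)\le32000\,a\le\tfrac12.$$
Independence now gives $E[\xi_i^2;A_i]\ge\frac14E[\xi_i^2;\,|\xi_i|>r]$. So
$$E[WJ;A]\ge ca\Lambda-Ca^2.$$
Together with (A.2) and (A.3), this proves the lemma. □

PROOF OF LEMMA 5. Let $q$ be the prior density and $\sigma=q'/q=-(\pi/\tau)\tan(\pi t/2\tau)$. Then $E\sigma(t)^2=\pi^2/\tau^2$. The identity of Brown (1971) states that the Bayes risk equals $1-E[(m'/m)(S)^2]$, where $m$ is the marginal density of $S$. Since $q$ is absolutely continuous on the line, $(m'/m)(S)=E[\sigma(t)\mid S]$. The Bayes risk is therefore
$$1-\frac{\pi^2}{\tau^2}+E\big(\sigma(t)-E[\sigma(t)\mid S]\big)^2.$$

Restrict the last expectation to $S\in[\tau-1,\tau]$ and $t=\tau-u$ with $\frac12\le u\le1$. There $q(t)\ge u^2/\tau^3\ge1/(4\tau^3)$. The conditional density of $S$ is at least $\phi(1)$, where $\phi$ is the standard normal density. Also $|\sigma'(t)|\ge2/u^2\ge2$, so for every constant $z$
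$$\int_{1/2}^1(\sigma(\tau-u)-z)^2\,du\ge4\int_{1/2}^1(u-\tfrac34)^2\,du=\frac1{24}.$$
The expectation is thus at least $\phi(1)/(96\tau^3)>1/(400\tau^3)$. □

PROOF OF PROPOSITION 7. The case $n=1$ follows from Proposition 1, so let $n\ge2$. By continuity there is a $\mu\in(0,1)$ with
$$(1-\mu)^2=\tau^2\mu(1-\mu/n).$$
Then $\mu\le2/\tau^2\le\frac12$. Put $h=\tau/(1-\mu)$, and let $N_1,\dots,N_n$ be independent Bernoulli variables with mean $\mu/n$. The two laws defined by
$$Y_i=\pm hn^{-1/2}(1-nN_i)$$
have means $\pm s$ and variance 1. Under them $S=\pm h(1-N)$, where $N=\sum N_i$.

Give the two laws equal prior probability, and let $P_k=P(N=k)$. The values of $S$ possible under both are $0$ and $\pm h$. The Bayes risk for estimating $t=\pm\tau$ from $S$ is therefore
$$\tau^2\Big(P_1+\frac{4P_0P_2}{P_0+P_2}\Big).$$
Uniformly in $n$, we have $P_0\ge\frac12$ and
$$P_1=\mu-\Big(1-\frac1n\Big)\mu^2+O(\mu^3),\qquad P_2=\frac12\Big(1-\frac1n\Big)\mu^2+O(\mu^3),$$
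$$\tau^2\mu=1-\Big(2-\frac1n\Big)\mu+O(\mu^2).$$
The Bayes risk is thus $1-\mu+O(\mu^2)=1-\tau^{-2}+O(\tau^{-4})$. □

PROOF OF THEOREM 8. Assume (2), and keep the notation $t,a,r,W$. As $f$ is odd we may take $t\ge0$. Since $W$ is symmetric, $n$ times the risk is $E\omega(|W|)$, where
$$\omega(x)=x^2-x[f(t+x)-f(t-x)]+\tfrac12[f(t+x)^2+f(t-x)^2].$$
We shall show that, if $L$ is large enough,
$$\omega(x)\le f(t)^2+(1-2f'(t)+Ca^2)\,x^2,\qquad x\ge0.\tag{A.4}$$
The coefficient of $x^2$ is positive and $EW^2\le1$. So (A.4) and Lemma 3(ii) give $E\omega(|W|)\le1-\lambda+(C-\kappa)a^2$. The theorem follows on choosing first $\kappa$ and then $L$.

Put $y_0=\ell-L/4$ and
$$h(u)=f'(t+u)+f'(t-u)-2f'(t),\qquad V(x)=\int_0^xh(u)\,du.$$
On $[0,y_0-t]$ the function $h$ is convex, with $h(0)=h'(0)=0$. On $[0,r]$ we have $h''\ge a^2/2$ by Lemma 3, so $h(r/2)\ge a/256$.

To treat $u>y_0-t$, let $z=\pi L/8\ell\le\pi/8$. Then
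$$\frac{p(y_0)}{p(\tau)}=\Big(\frac{\sin4z}{\sin z}\Big)^2=(4\cos z\cos2z)^2\ge6.$$
For such $u$, therefore, $h(u)\ge f'(y_0)-2f'(t)\ge6a-4a$. We conclude that $h\ge0$ everywhere and $h\ge a/256$ on $[r/2,\infty)$. Hence $V\ge0$, and $V(x)\ge ax/512$ for $x\ge r$.

Write $d(x)=f(t+x)-f(t-x)=2xf'(t)+V(x)$. For $x\le r$, (A.4) follows from $V\ge0$ and the bound $|(f^2)''|\le Ca^2$ on $[t-r,t+r]$. For $x\ge r$ we have
$$d(x)\le4ax+V(x)\le CV(x),\qquad d(x)\le4\varepsilon x,\qquad|f(t)|\le Ca^{1/2}\le Cax\le Cd(x).$$
As $f$ is increasing, $|f(t\pm x)|\le|f(t)|+d(x)\le Cd(x)$. So $f(t\pm x)^2\le C\varepsilon xV(x)\le xV(x)$ once $L$ is large. This gives $\omega(x)\le(1-2f'(t))x^2$, and (A.4) follows. □

PROOF OF PROPOSITION 9. For $|\vartheta|\le s$ let $P_\vartheta$ be the law on $\{-b,b\}$ with mean $\vartheta$, and put $Z=\sum Y_i/b$. On $\{-b,b\}^n$ we have $\delta^*=s\tanh(\alpha Z)$. Under $P_{\pm s}$ a sample point has probability $(2b)^{-n}e^{\pm\alpha Z}$. Hence $\delta^*$ is Bayes for the prior giving mass $\frac12$ to each of $P_{\pm s}$. Its Bayes risk is $s^2E\cosh^{-2}(\alpha Z)$, which is the stated sum. It remains to show that its risk never exceeds this value.

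The estimator is multiaffine, and $P_\vartheta$ has variance $b^2-\vartheta^2\ge1$. By (1), its risk at any $(\vartheta,K)$ is at most its risk under $P_\vartheta$, namely
$$E_\vartheta(\delta^*)^2+\vartheta^2-2\vartheta m(\vartheta),\qquad m(\vartheta)=E_\vartheta\delta^*.\tag{A.5}$$
This is even in $\vartheta$, and at $\vartheta=s$ it equals the Bayes risk. We show that it is nondecreasing on $[0,s]$.

The likelihood ratio of $|Z|$ under $P_\vartheta$ to that under $P_0$ is proportional to $\cosh(|Z|\operatorname{artanh}(\vartheta/b))$. So $|Z|$ has monotone likelihood ratio for $\vartheta\ge0$, and the first term of (A.5) is nondecreasing. Next, changing one observation from $-b$ to $b$ changes $\delta^*$ by at most $2s\alpha$. Hence $m'\le ns\alpha/b\le ns^2\le\frac12$. Since $m(0)=0$, the derivative $2\vartheta-2m(\vartheta)-2\vartheta m'(\vartheta)$ of the remaining terms is nonnegative on $[0,s]$. □
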